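# Managing Mobile Resources for Many Mobile Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $k$-Mobile Server Problem of Feldkord, Knollmann, Malatyali and Meyer auf der Heide [10], speed-limited servers answer one moving stream of requests. We study the problem for arbitrarily many clients in a normed space, each moving at most $m_c$ per round. A round costs $D$ times the movement of the servers plus the largest distance from a client to its closest server. Online servers of speed $(1+\delta)m_s$ compete against $h$ offline servers of speed $m_s$, and all clients and servers start at one point. We ask how many online servers are needed for a competitive ratio independent of the input length.

For all $h\ge2$ and $\delta\in(0,1)$, we give a deterministic algorithm with $h^{O(h/\delta^2)}$ servers and ratio $h^{O(h/\delta^2)}\max\{1,m_c/m_s\}$. Neither bound depends on the number of clients, the dimension or $D$, and the clients may be much faster than the servers.

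For $m_c\ge m_s$, small $\delta$ and sufficiently many clients, we prove lower bounds that also hold with randomization. If $h\ge\delta^{-3}$, some finite-dimensional normed space requires $h^{\Omega(h/\delta^2)}$ servers, which matches our algorithm. Euclidean space of high dimension requires $h^{\Omega(h/\sqrt\delta)}$ servers for $h\ge4$, and $h^{\Omega(h/\delta)}$ for $h\ge1/\delta$.

## 1 Introduction

Suppose a large number of mobile devices share a service that runs on a few servers. The servers can be relocated to keep the devices close, but relocation is expensive and takes time. The future routes of the devices are unknown.

The $k$-Mobile Server Problem [10] was introduced for this scenario. It combines the cost function of Page Migration [3] with a speed limit. With several servers, a bounded competitive ratio becomes possible if the online servers are slightly faster than the offline servers and consecutive requests are close to each other. The second assumption effectively describes a single device. It fails as soon as two devices in different places take turns.

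We require only that each device moves at bounded speed. This creates a new difficulty: a group of clients may split while all spare servers are far away. The online algorithm must therefore carry reserves, and it is not clear that any bounded reserve is enough. The adversary can drain a group's reserve by splitting the group repeatedly, and a server with a small speed advantage takes a long time to return. We show that bounded reserves do suffice, and we determine their worst-case size over normed spaces when the speed advantage is small and the number of offline servers is large.

### 1.1 Related Work

Feldkord and Meyer auf der Heide [11] consider one server and a fixed number of requests per round. They obtain a ratio of $O(\delta^{-3/2})$ in the plane. Feldkord et al. [10] consider several servers and one request stream in Euclidean space. They use as many servers as the optimum and obtain a ratio polynomial in this number, in $1/\delta$ and in $m_c/m_s$. Neither result covers several servers together with several clients.

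Without speed limits, no reserves are needed. The Work Function Algorithm is $(2k-1)$-competitive for the $k$-Server Problem [13], and was recently shown to be $k$-competitive [5]. Through a reduction of Bartal, Charikar and Indyk [1], it gives a deterministic $O(k^2)$-competitive algorithm for $k$-Page Migration. Coester, Huang and Mitzenmacher [4] give competitive algorithms for many requests per round, where the service cost is a monotone norm of the distances.

Kinetic facility location compares speed-limited facilities with the best placement at each instant. Constant approximations exist for one center [2] and for two centers [9]. Durocher [8] showed that three facilities of bounded speed cannot approximate the 3-center. Van der Hoog et al. [12] avoid this obstacle by requiring only continuous motion. Offline clustering with bounded displacement is studied in [6, 7].

We borrow several ideas. Lemma 9 is a quantitative form of the transition paths of [10], and projecting a simulated Page Migration algorithm also comes from [10]. Passing the farthest client to that algorithm is taken from [4]. Theorem 2 iterates the obstruction behind the 3-center result of [8].

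### 1.2 Our Results & Outline of the Paper

Our main result is a deterministic algorithm for every normed space and every $\delta\in(0,1)$. Against $h\ge2$ offline servers, it uses $h^{O(h/\delta^2)}$ servers and has ratio $h^{O(h/\delta^2)}\max\{1,m_c/m_s\}$. Table 1 compares it with our lower bounds.

| Space | Range | Number of servers | Theorem |
|---|---|---|---|
| Line | $h\ge2$ | at least $2^{h-1}$ | 2 |
| Euclidean, high dimension | $\delta\le\delta_0$, $h\ge4$ | $h^{\Omega(h/\sqrt\delta)}$ | 3 |
| Euclidean, high dimension | $\delta\le\delta_0$, $h\ge1/\delta$ | $h^{\Omega(h/\delta)}$ | 3 |
| A suitable normed space | $\delta\le\delta_0$, $h\ge\delta^{-3}$ | $h^{\Omega(h/\delta^2)}$ | 4 |
| Every normed space | $h\ge2$ | $h^{O(h/\delta^2)}$ | 12 |

*Table 1. Servers needed for a ratio independent of the input length. Here $\delta_0>0$ is a small absolute constant. The lower bounds assume $m_c\ge m_s$. Their number of clients and their dimension depend on $h$ and $\delta$.*

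For $\delta\le\delta_0$ and $h\ge\delta^{-3}$, the worst case over normed spaces is thus $h^{\Theta(h/\delta^2)}$. For Euclidean space of arbitrary dimension and each fixed $\delta\le\delta_0$, it is $h^{\Theta(h)}$. Up to a factor of two, each lower bound also applies to the competitive ratio, however many servers are used. For a single client, the algorithm of [10] remains far more economical than ours.

Section 2 defines the model. Section 3 presents the lower bounds, with the two longer proofs in Appendix A. Section 4 solves a tracking problem in which movement is free and the servers are slightly faster than the clients. Section 5 removes both assumptions.

## 2 Model & Notation

There are $N$ clients in a real normed space $X$. Client $x$ is at $x(t)$ in step $t\in\{0,\dots,n\}$, and $\|x(t)-x(t-1)\|\le m_c$. At time $0$, all clients and servers are at the same point.

In step $t$, the new client positions are revealed. The algorithm moves its servers and pays $D\ge1$ per unit of distance. It then pays the *service cost*
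$$\max_x\min_a\|x(t)-a(t)\|,$$
where $a$ ranges over its servers.

The offline optimum has $h$ servers, each moving at most $m_s$ per step. The online algorithm has $k$ servers, each moving at most $(1+\delta)m_s$ per step, where $\delta\in(0,1)$. It knows all these parameters, and its running time is not restricted. We write $\rho=\max\{1,m_c/m_s\}$. The model of [10] is the Euclidean case with $N=1$ and $k=h$.

An algorithm is *$c$-competitive* if $\mathbb E[C_{Alg}]\le c\cdot C_{Opt}+c'$ on every input, where $c$ and $c'$ depend neither on $n$ nor on the trajectories. It is *competitive* if this holds for some $c$. Randomized algorithms face an oblivious adversary.

One may instead charge the sum of the clients' distances. Our lower bounds then hold unchanged. Our upper bound holds with the same number of servers and an extra factor $N$ in the ratio.

## 3 Lower Bounds

In this section $m_s=1\le m_c$. The bounds on the number of servers all come from inputs in which one client shakes off each online server with high probability.

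**Definition.** A *$K$-escape* is a family of random inputs with a fixed number of clients and arbitrarily large lengths $n$, such that the following hold for a constant $\alpha\in(0,1)$.

1. The clients start at the origin and have speed at most $1$. The $h$ offline servers can serve them with service cost zero.
2. A randomly determined client, the *runner*, rests during the last $\alpha n$ steps.
3. Any deterministic online server that starts within distance $4n$ of the origin comes within distance $\alpha n$ of the resting runner with probability at most $1/K$.

**Lemma 1.** *If $X$ admits a $K$-escape, then every competitive randomized algorithm in $X$ has at least $K$ servers and ratio at least $K/2$.*

*Proof.* Before the escape, let all clients walk a distance of $8n$ along a straight line that ends at the origin. Let $\nu$ be the expected number of online servers within distance $4n$ of the origin after this walk.

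All other servers stay farther than $n$ from the runner. By the union bound, the algorithm pays at least $(\alpha n)^2$ with probability at least $1-\nu/K$. Since $C_{Opt}\le9Dhn$, competitiveness forces $\nu\ge K-o(1)$ as $n\to\infty$. Hence $k\ge K$.

On the walk alone, the algorithm pays at least $4Dn\nu$ in expectation and the optimum at most $8Dn$. This gives the bound on the ratio. ∎

Already on the line, $h$ online servers are too few once $h\ge3$.

**Theorem 2.** *On the line, with $h\ge2$ and $2^{h-1}$ clients, every competitive randomized algorithm has at least $2^{h-1}$ servers and ratio at least $2^{h-2}$.*

*Proof.* Let $\tau$ be a large integer. In stage $j=1,\dots,h-1$, the runner's group splits into halves, which move in opposite directions for $\tau_j=8^{h-j}\tau$ steps. A uniformly random half becomes the runner's group. The other half stops for good and keeps one offline server. Finally, the runner rests for $\tau$ steps.

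After stage $j$, an online server is closer than $\tau_j$ to at most one half. If this is not the runner's half, the server stays at distance at least $4\tau_j/7>\tau$ from the runner, because at most $\tau_j/7$ steps remain. This is a $2^{h-1}$-escape. ∎

Each split above uses up an offline server. For small $\delta$, the adversary can reuse them. The discarded groups merge, and the servers this frees return to the runner along a shortcut that depends on its future route. An online server can follow the clients, but it cannot find the shortcut.

**Theorem 3.** *Let $\delta\le\delta_0$ and $h\ge4$. In Euclidean space of sufficiently high dimension, with sufficiently many clients, the number of servers and the ratio of every competitive randomized algorithm are $h^{\Omega(h/\sqrt\delta)}$. If $h\ge1/\delta$, they are $h^{\Omega(h/\delta)}$.*

With a norm adapted to the input, the adversary can perform $\Omega(1/\delta^2)$ splits for each offline server it gives up.

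**Theorem 4.** *Let $\delta\le\delta_0$ and $h\ge\delta^{-3}$. There is a finite-dimensional normed space in which, with sufficiently many clients, the number of servers and the ratio of every competitive randomized algorithm are $h^{\Omega(h/\delta^2)}$.*

Finally, the $\Omega(m_c/m_s)$ bound of [10] survives extra servers if the client has enough directions to choose from.

**Proposition 5.** *For $h\ge2$ and $m_c\ge8m_s$, every randomized algorithm with $k$ servers in Euclidean $\mathbb R^{2k}$ has ratio $\Omega(m_c/m_s)$.*

*Proof.* A single client waits for $\tau$ steps, where $16$ divides $\tau$. It runs at full speed to $\tau$ times a random basis vector and rests there for $\tau/16$ steps. With probability at least $1/2$, no online server is closer than $\tau/2$ to the destination when the run starts. The algorithm then pays at least $\tau/8$ in each resting step. The optimum pays at most $D\tau+\tau\lceil\tau/m_c\rceil$. Let $\tau\to\infty$. ∎

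## 4 An Algorithm for Fast Resource Movement

In this section time is continuous, clients have speed at most $1$, and movement is free. We call the points controlled by the algorithm *guides*, because the real servers will follow them in Section 5.

For a set $G$ of clients, let $w_j(G,s)$ be the least $w$ such that $G$ can be partitioned into at most $j$ parts, each of diameter at most $w$ at time $s$. If $j$ servers serve $G$ with service cost $\kappa$, then $w_j(G,s)\le2\kappa$. Let $P$ be the set of all clients.

**Theorem 6.** *Let $h\ge2$, $1/\varepsilon\in\mathbb N$ and $L>0$. There are a number $\eta=2^{-O(1/\varepsilon)}$ and a deterministic online algorithm with at most $(h!)^{2048/\varepsilon^2}$ guides of speed at most $1+2\varepsilon$ with the following property. If $R\ge L$ and*
$$w_h(P,s)\le R+\eta(t-s)\qquad\text{for all }s\in[0,t],$$
*then every client is within distance $2R/\eta$ of a guide at time $t$.*

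The algorithm uses a clock whose ticks are spaced in proportion to the diameter of the clients. A point that lags one tick behind can follow any client, provided it is told at each tick which of the $h$ parts contains that client. A guide can join such a point within a fixed number of ticks by taking convex combinations, even while the diameter shrinks. A word of bounded length therefore brings a guide close to any client, and we use one guide for every word. Near that client one part fewer is needed, so we recurse.

### 4.1 The Algorithm

Set
$$\gamma=\frac{\varepsilon}{256},\qquad W=\frac{512}{\varepsilon^2},\qquad Q=(1+2\gamma)^{3W}\le e^{12/\varepsilon},\qquad \eta=\frac{\varepsilon\gamma}{16Q}.$$

A *label* specifies, for every level $j=2,\dots,h$, a residue $\varphi$ modulo $2W$ and a word $\sigma\in\{1,\dots,j\}^{2W}$ indexed by these residues. There is one guide per label. Their number is $\prod_{j=2}^h2Wj^{2W}\le(h!)^{4W}$.

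A guide executes a procedure $\mathrm{Track}_j(G,s_0,\Delta_0,y_0)$, which starts at time $s_0$ and runs until a caller interrupts it. The call is *valid* if $y_0\in G$, $\Delta_0\ge\max\{\operatorname{diam}G(s_0),L\}$, and the guide starts within distance $(1+\varepsilon)\gamma\Delta_0$ of $y_0(s_0)$. Every guide begins with $\mathrm{Track}_h(P,0,L,y_0)$ for a fixed client $y_0$.

**Ticks.** The scale of a call is
$$\Delta(s)=\max\{\operatorname{diam}G(s),\ L,\ \Delta_0-32(s-s_0)\}.$$
It increases at rate at most $2$ and decreases at rate at most $32$. Tick $i$ occurs at time $s_i$, where $\Delta_i=\Delta(s_i)$, $\ell_i=\gamma\Delta_i$ and $s_{i+1}=s_i+\ell_i$. Thus
$$(1-\varepsilon/8)\Delta_i\le\Delta(s)\le(1+2\gamma)\Delta_i\qquad\text{for }s\in[s_i,s_{i+1}].\tag{1}$$

For $j\ge2$, at tick $i$ fix a partition attaining $w_j(G,s_i)$. Also fix a list of $j$ clients of $G$, possibly with repetitions, that contains a representative of each part. Both choices are independent of the label. The *candidate* of tick $i$ is entry $\sigma_{i\bmod2W}$ of the list.

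**The scout.** The call maintains an auxiliary point, the *scout*, which starts at the guide's position. At tick $i$ it selects a client $y_i\in G$. It then moves at constant velocity to the point $y_i(s_i)$, arriving at time $s_{i+1}$.

The client $y_0$ is given. For $i\ge1$, the scout selects the candidate if the candidate is within distance $(1+\varepsilon)\ell_i$ of the scout. Otherwise it keeps $y_i=y_{i-1}$.

**The guide.** For $j=1$, we always keep $y_i=y_0$, and the guide coincides with the scout. For $j\ge2$, the guide coincides with the scout until the first tick congruent to $\varphi$. At every tick $i\equiv\varphi\pmod{2W}$, after $y_i$ has been selected, it starts the following cycle.

1. Let $G'$ consist of the clients of $G$ within distance $\Delta_i/8$ of $y_i$ at time $s_i$. Run $\mathrm{Track}_{j-1}(G',s_i,\Delta_i,y_i)$ until tick $i'=i+W$ of the current call.
2. At tick $i'$, restart the scout: let $y_{i'}$ be the candidate and place the scout at $y_{i'}(s_{i'})$.
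3. Write the guide's position as $\sum_{x\in G}\mu_x\,x(s_{i'})+o$, where the sum is a nearest point of the convex hull of $G$. Define
$$z(s)=\sum_{x\in G}\mu_x\,x(s)+\frac{\Delta(s)}{\Delta_{i'}}\,o.$$
For the next $W$ tick intervals, the guide is at $(1-\lambda)z(s)+\lambda\cdot\mathrm{scout}(s)$. The weight $\lambda$ starts at $0$ and grows linearly by $1/W$ in each interval.

At the end of the cycle the guide is on the scout again.

### 4.2 Algorithm Analysis

We first show that every guide obeys the speed limit and stays near the clients, whatever its label.

**Lemma 7.** *During a valid call, all recursive calls are valid, the guide has speed at most $1+2\varepsilon$, and its distance from the convex hull of $G(s)$ is at most $3\gamma\Delta(s)$.*

*Proof.* At tick $i$, the scout is within distance $(1+\varepsilon)\ell_i$ of $y_i(s_i)$. This needs checking only when it keeps its client. In that case the distance is at most $\ell_{i-1}\le(1+\varepsilon)\ell_i$ by (1). Hence the scout has speed at most $1+\varepsilon$, and the recursive calls are valid. Between ticks, the scout is within distance $2\ell_i\le3\gamma\Delta(s)$ of $y_i(s)$.

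We now use induction on $j$. The scale of a recursive call never exceeds $\Delta(s)$, because $G'\subseteq G$ and $\Delta_i-32(s-s_i)\le\Delta(s)$. So the claims hold during step 1.

In step 3 we therefore have $\|o\|\le3\gamma\Delta_{i'}$. The point $z$ satisfies the distance bound and has speed at most $1+96\gamma\le1+\varepsilon$. By convexity, the guide satisfies the distance bound as well.

In the interval following a tick $q$ of step 3, the distance between $z$ and the scout is at most $(1+6\gamma)\Delta(s)\le2\Delta_q$. The change of $\lambda$ thus adds at most $2\Delta_q/(W\ell_q)=\varepsilon$ to the speed. ∎

Next we show that some label leads to any given client.

**Lemma 8.** *Fix a valid call $\mathrm{Track}_j(G,s_0,\Delta_0,y_0)$, including the guide's starting position. Suppose it is not interrupted before time $t\ge s_0+\Delta_0/32$. Let $x\in G$ satisfy $\|x(s_0)-y_0(s_0)\|\le\varepsilon\ell_0/8$. Let $R\ge L$ satisfy $w_j(G,s)\le R+\eta(t-s)$ on $[s_0,t]$. Then, for some choice of the label on levels $2,\dots,j$, the guide is within distance $2R/\eta$ of $x$ at time $t$.*

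*Proof.* We use induction on $j$. By Lemma 7, every label puts the guide within distance $2\Delta(t)$ of $x(t)$. So assume
$$R<\eta\Delta(t).\tag{2}$$
The third term in the definition of $\Delta(t)$ is at most zero, and $L\le R$. Hence $\operatorname{diam}G(t)=\Delta(t)>R$, which excludes $j=1$.

*Choosing the residue.* Let $i$ be the last tick with $s_i+\Delta_i/32\le t$; tick $0$ has this property. Then
$$s_{i+1}\le t<s_{i+1}+\Delta_{i+1}/32\le s_i+\Delta_i/16.$$

At time $s_{i+1}$, the third term of $\Delta$ does not attain the maximum. Otherwise we would have $s_{i+1}+\Delta_{i+1}/32=s_0+\Delta_0/32\le t$. The second term does not attain it either, since $L<\eta\Delta(t)\le\frac98\eta\Delta_i<\Delta_{i+1}$. So $\operatorname{diam}G(s_{i+1})=\Delta_{i+1}\ge\frac78\Delta_i$, and therefore
$$\operatorname{diam}G(s)\ge\tfrac34\Delta_i\qquad\text{for }s\in[s_i,t].\tag{3}$$
Every tick interval that starts in $[s_i,t]$ has length at least $\frac34\gamma\Delta_i$, which gives $t<s_{i+W}$. We choose $\varphi\equiv i$. The recursive call made at tick $i$ is then still running at time $t$.

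*Choosing the word.* Let $i_0=0$ if $i<2W$, and $i_0=i-W$ otherwise. This is the tick at which the current scout started. For $i_0\le q\le i$ we have $t<s_{q+3W}$, so (1) gives $\Delta(t)\le Q\Delta_q$ and $t-s_q\le Q\Delta_q$. With (2),
$$w_j(G,s)\le2\eta Q\Delta_q=\varepsilon\ell_q/8\qquad\text{for }s\in[s_q,t].\tag{4}$$

The ticks $i_0,\dots,i$ are distinct modulo $2W$. We can therefore choose $\sigma$ so that each of their candidates represents the part containing $x$.

We claim that $\|y_q(s_q)-x(s_q)\|\le\varepsilon\ell_q/8$ at all these ticks. For $q=i_0$ this follows from the hypothesis or from the restart rule. For $q>i_0$, the distance from the scout to the candidate is at most
$$\varepsilon\ell_{q-1}/8+\ell_{q-1}+\varepsilon\ell_q/8\le(1+\varepsilon)\ell_q.$$
The candidate is thus accepted, and (4) proves the claim. In particular, $x$ belongs to the set $G'$ formed at tick $i$.

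*The recursive call.* By (3), some client $x'\in G$ has distance at least $\frac38\Delta_i$ from $y_i$ at time $s_i$. Its distance from $G'$ is at least $\Delta_i/4$ at that time, and at least $\Delta_i/8$ throughout $[s_i,t]$. By (4), its part in an optimal partition contains no client of $G'$. Hence $w_{j-1}(G',s)\le w_j(G,s)$ on $[s_i,t]$.

The call at tick $i$ now satisfies all hypotheses of the lemma. Its arguments and starting position do not depend on the lower levels of the label, so the induction hypothesis lets us choose those levels. ∎

*Proof of Theorem 6.* Lemma 7 bounds the speed. For $t\ge L/32$, apply Lemma 8 to the initial call. For smaller $t$, all clients and guides are within distance $L$ of each other. ∎

## 5 Extension to Slow Resources and Movement Costs

We return to the model of Section 2. Increasing $m_c$ if necessary, we assume $m_c\ge m_s$. Set
$$\varepsilon=1/\lceil6/\delta\rceil,\qquad v=(1+\varepsilon)m_s,\qquad L=2hDm_c.$$
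We replace the clients by proxies of speed $v$ and run the guides on the proxies, pausing them when possible. A simulated Page Migration algorithm handles the small distances that remain.

### 5.1 The Proxies

A client can outrun the offline servers only if the optimum pays for it.

**Lemma 9.** *Let $S$ be the service cost of the optimum in steps $s+1,\dots,t$. Let $M$ be the smaller of $m_s(t-s)$ and the total distance its servers move in these steps. Then every client $x$ satisfies*
$$\|x(t)-x(s)\|\le M+hm_c+3\sqrt{hm_cS}.$$

*Proof.* Fix $\theta>0$ and call a step *good* if its service cost is at most $\theta$. At most $S/\theta$ steps are not good. Assign each good step to the offline server closest to $x$.

Take the first good step $u$ and the last good step $u'$ assigned to the same server. Repeat with the first good step after $u'$. This produces at most $h$ disjoint intervals $[u,u']$.

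Over such an interval, the displacement of $x$ is at most $2\theta$ plus the movement of one offline server. These movements sum to at most $M$. Every step outside the sets $(u,u']$ is either a left endpoint or not good. Hence
$$\|x(t)-x(s)\|\le M+2h\theta+(h+S/\theta)m_c.$$
Take the infimum over $\theta$. ∎

Every client has a *proxy*, initially at the common starting point. The proxies move in *legs*. Suppose that in some step no leg is in progress and some client is farther than $L$ from its proxy. Then the next leg $i$ starts in this step, which we call $t_i$. With $t_0=0$, put
$$d_i=\max_x\|x(t_i)-x(t_{i-1})\|>L,\qquad T_i=\lceil d_i/v\rceil.$$
During steps $t_i,\dots,t_i+T_i-1$, the proxy of each client $x$ moves uniformly from $x(t_{i-1})$ to $x(t_i)$.

Let $e_t$ be the largest distance between a client and its proxy after step $t$. Outside the legs, $e_t\le L$.

**Lemma 10.** *The legs contain at most $36C_{Opt}/(Dm_s)$ steps. The sum of $e_t$ over these steps is $O(h\rho/\varepsilon^2)\,C_{Opt}$.*

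*Proof.* Let there be $p$ legs. Let $S_i$ and $M_i$ be the quantities of Lemma 9 for the steps in $(t_{i-1},t_i]$, and let $S_{p+1}$ be the service cost of the optimum after $t_p$.

We have $3\sqrt{hm_cS_i}\le hDm_c/2+9S_i/(2D)$, so Lemma 9 gives $d_i\le M_i+\frac34L+9S_i/(2D)$. Since $d_i>L$, it follows that
$$\sum_id_i\le18\,C_{Opt}/D.\tag{5}$$
Together with $T_i\le2d_i/m_s$, this proves the first claim.

If leg $i$ does not immediately follow another leg, then $d_i\le L+m_c$. Otherwise $M_i\le m_sT_{i-1}\le d_{i-1}/(1+\varepsilon)+m_s$. With $d_0=0$, both cases give
$$d_i\le\frac{d_{i-1}}{1+\varepsilon}+2L+3\sqrt{hm_cS_i}.$$
The triangle inequality for the Euclidean norm of these sequences yields
$$\frac{\varepsilon}{1+\varepsilon}\Big(\sum_id_i^2\Big)^{1/2}\le2L\sqrt p+3\sqrt{hm_cC_{Opt}}.$$
By (5), $pL^2\le36hm_cC_{Opt}$. Hence $\sum_id_i^2=O(hm_c/\varepsilon^2)\,C_{Opt}$.

During leg $i$, the proxy of $x$ is within distance $d_i$ of $x(t_i)$. Lemma 9 therefore gives $e_t\le3d_i+3\sqrt{hm_cS_{i+1}}$. The leg contributes $O\big((d_i^2+hm_cS_{i+1})/m_s\big)$ to the sum, and the second claim follows. ∎

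### 5.2 Running the Guides

Let $w_t$ be the value of $w_h$ for the proxies after step $t$. It changes by at most $2v$ per step, and only during legs. Define
$$R_0=0,\qquad R_t=\max\{w_t,\ R_{t-1}-\eta v\}.$$
Step $t$ is *active* if it belongs to a leg or if $R_{t-1}>w_{t-1}$. In an inactive step, $R_t=w_t=R_{t-1}$.

We run the algorithm of Theorem 6 on the proxies, with $v$ as the unit of length. Its time advances by one in each active step, with the proxies interpolated linearly. In inactive steps it is paused.

**Lemma 11.**

1. *After step $t$, every client is within distance $e_t+(2R_t+4L)/\eta$ of a guide.*
2. *The number of active steps is at most $4/\eta$ times the number of steps in legs.*
3. *Summed over the active steps, $\sum R_t\le(3/\eta)\sum w_t$.*

*Proof.* The value $R_t$ falls by at most $\eta v$ per active step. Within a step, $w_h$ exceeds its value at the end of the step by at most $2v\le2L$. So Theorem 6 applies with $R=R_t+2L$, which proves the first claim.

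The nonnegative integer $\lceil(R_t-w_t)/(\eta v)\rceil$ starts at zero. It grows by at most $3/\eta$ in a step of a leg and drops by one in every other active step. This proves the second claim.

If $R_t>w_t$, then $R_t^2-R_{t-1}^2\le-2\eta vR_t$. If $R_t=w_t$, then $R_t\le R_{t-1}+2v$, and so $R_t^2-R_{t-1}^2\le4vw_t$. Summing over the active steps and using $R_n^2\ge0$ gives $\sum R_t\le(1+2/\eta)\sum w_t$. ∎

### 5.3 The Complete Algorithm

In $h$-Page Migration, $h$ pages move without a speed limit at cost $D$ per unit of distance, and each request costs its distance to the closest page. On every metric space there is a deterministic $O(h^2)$-competitive algorithm $\mathcal K$ for this problem [1, 13].

In each step we give $\mathcal K$ one request, located at the client farthest from its pages. Let $\mu_t$ be the distance its pages move. Let $\kappa_t$ be the largest distance from a client to its closest page afterwards. Then $\kappa_t$ is at most the cost of the request plus $2\mu_t$. Following our offline optimum serves these requests at cost $O(C_{Opt})$. Hence, up to an additive constant,
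$$C:=C_{Opt}+\sum_t(\kappa_t+D\mu_t)=O(h^2)\,C_{Opt}.\tag{6}$$
Grouping the clients by their closest page also shows
$$w_t\le2(\kappa_t+e_t).\tag{7}$$

Let $\Lambda=14L/\eta$. Let $\pi$ be the radial retraction onto the ball of radius $\Lambda$ around zero. This map is $2$-Lipschitz in every normed space.

The online algorithm has one server for each pair of a guide $g$ and a page $c$ of $\mathcal K$. The server is located at $g+f$, where the offset $f$ is initially zero. In each step, $f$ moves straight toward $\pi(c-g)$ until it arrives or has moved $\varepsilon m_s$.

**Theorem 12.** *Let $h\ge2$ and $\delta\in(0,1)$. In every normed space, and for all $N$, $D\ge1$, $m_s$ and $m_c$, this deterministic algorithm uses $h^{O(h/\delta^2)}$ servers of speed at most $(1+\delta)m_s$. Its competitive ratio is $h^{O(h/\delta^2)}\cdot\max\{1,m_c/m_s\}$.*

*Proof.* There are at most $h\,(h!)^{2048/\varepsilon^2}$ servers. Each has speed at most $(1+2\varepsilon)v+\varepsilon m_s\le(1+\delta)m_s$.

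Write $\lesssim$ for inequalities that hold up to a factor $h^{O(h/\delta^2)}$. This factor absorbs fixed powers of $k$, $h$, $1/\varepsilon$ and $1/\eta$.

*Movement.* By Lemmas 10 and 11, the number of active steps is $\lesssim C/(Dm_s)$. So the guides move a total distance $\lesssim C/D$. The same bound holds for the pages, and hence for the points $\pi(c-g)$.

Every move of an offset reduces its distance to $\pi(c-g)$ by the length of the move. The offsets therefore also move a total distance $\lesssim C/D$, and the movement cost is $\lesssim C$.

*Service.* Since $\|f\|\le\Lambda$, Lemma 11 bounds the service cost of step $t$ by
$$e_t+(2R_t+18L)/\eta.\tag{8}$$

Call a step *busy* if it is active or if some offset fails to arrive. An offset that fails to arrive moves $\varepsilon m_s$, so the number of busy steps is $\lesssim C/(Dm_s)$. Multiplied by $L$, this number is $\lesssim\rho C$.

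By Lemma 10, the sum of $e_t$ over the busy steps is then $\lesssim\rho C$. The same holds for the sum of $R_t$, by (7), Lemma 11 and the fact that $R_t=w_t$ in inactive steps. So the busy steps have total service cost $\lesssim\rho C$.

In any other step, $e_t\le L$ and $R_t=w_t\le2(\kappa_t+L)$. If $\kappa_t>L$, then (8) is $O(\kappa_t/\eta)$.

If $\kappa_t\le L$, consider a client and its closest page $c$. By Lemma 11, some guide $g$ is within distance $L+12L/\eta$ of the client. Thus $\|c-g\|\le\Lambda$, and the server of the pair $(g,c)$ is exactly at $c$. The service cost is then at most $\kappa_t$.

Altogether $C_{Alg}\lesssim\rho C$, and (6) completes the proof. ∎

## 6 Open Problems

For Euclidean space we have not determined the dependence on $\delta$. For small $\delta$ and large $h$, the number of servers lies between $h^{\Omega(h/\delta)}$ and $h^{O(h/\delta^2)}$. The midpoint of two clients moving in different directions is slower than the speed limit in Euclidean space. Our algorithm does not use this spare speed, and doing so might shorten step 3.

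Theorem 4 needs $h$ to be large compared with $1/\delta$. The optimal dependence on $\delta$ for constant $h$ remains open.

Our algorithm relies on convex combinations. We do not know which networks allow a bounded number of servers to be competitive under an arbitrarily small speed advantage.

## A Details of Section 3

### A.1 Proof of Theorem 3

Let $H$ be an even integer with $2\le H\le\min\{h/2,\delta^{-1/2}\}$, and put
$$b=1+\Big\lfloor\frac h{2H}\Big\rfloor,\quad J=\Big\lfloor\frac h4\Big\rfloor,\quad m=\Big\lfloor\frac{2^{-12}H}{\sqrt\delta}\Big\rfloor,\quad\beta=\frac1{4m},\quad T=2+\Big\lfloor\frac{128m}{H^2}\Big\rfloor.$$
For small $\delta_0$ we have
$$m\ge H,\qquad T\beta H^2\ge32,\qquad mT\delta\le2^{-10}.$$

We construct a $K$-escape with $b^{Jm}$ clients and $K=b^{Jm/8}/2$. For the first bound of the theorem, take $H=2$. For the second, take the largest even $H\le\delta^{-1/2}$. In both cases $b\ge h^{1/3}$, and Lemma 1 gives the result.

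**The input.** There are $J$ stages, followed by a rest of $\tau$ steps. In stage $j$ we measure time and length in units of $\tau_j=(2^{13}mT)^{J+1-j}\tau$. A *fresh vector* is a uniformly random basis vector from a block of $d$ coordinates used for no other purpose. We choose $d$ below.

A stage consists of $2m$ legs of duration $T$. Let $u_0$ be fresh. In leg $l$, the runner has the unit velocity
$$u_l=(1-\beta)u_{l-1}+\sqrt{1-(1-\beta)^2}\;g_l,$$
where $g_l$ is fresh.

Each of the first $m$ legs begins with a *split*. We draw $b$ fresh vectors, which give $b$ possible directions. The runner's group divides into $b$ equal parts, and they follow these directions for one time unit. Then a uniformly random part is declared the *winner*. It determines $g_l$ and continues as the runner's group.

The other parts take one time unit to return to the corner where they split. From there they follow the runner's route with a delay of two units. At the end of the stage they stop for good.

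**The offline solution.** One server stays on the runner. In each stage, one server follows the delayed clients and then stays with them. There are also $H$ batches of $b-1$ servers, which travel with the runner when not in use. This makes $1+J+H(b-1)\le h$ servers.

The batches take turns accompanying the losing parts. A batch used in leg $l$ is free two time units later, at the starting corner of that leg. It must reach the starting corner of leg $l+H$ within $TH-2$ further time units.

Since $\langle u_i,u_{i+H/2}\rangle=(1-\beta)^{H/2}\le1-\beta H/4$, we have $\|u_i+u_{i+H/2}\|\le2-\beta H/8$. The distance between the two corners is therefore
$$T\|u_l+\dots+u_{l+H-1}\|\le TH-T\beta H^2/16\le TH-2.$$
So the batch arrives in time. As $H\le m$, all batches are with the runner when the stage ends. The service cost is zero.

**An online server.** Let $a$ be its position and $x$ the runner's position. Let $\xi$ be the server's displacement during the first time unit of a split.

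Two of the $b$ directions have inner product $(1-\beta)^2$, so their sum has norm at most $2-\beta/2$. Hence at most one direction $u$ satisfies $\langle\xi,u\rangle>1+\delta-\beta/4$. The server *guesses right* if the winner's direction does. Given the past, this has probability at most $1/b$.

If $Z$ counts the right guesses in a stage, then $\mathbb E[(b+1)^Z]\le2^m$. Since $(b+1)^6\ge256b$,
$$\Pr[Z\ge3m/4]\le2^m(b+1)^{-3m/4}\le b^{-m/8}.$$
This also holds conditionally on the earlier stages. So, except with probability $b^{-Jm/8}$, some stage contains at least $m/4$ wrong guesses.

Define the *errors* to be $|\langle a,u_0\rangle|$ at the start of each stage and $|\langle a,g_l\rangle|$ at the start of each leg. In absolute units $\|a\|\le6n$, so each error has expectation at most $6n/\sqrt d$. The ratio $n/\tau$ does not depend on $\tau$. We can therefore choose $d$, independently of $\tau$, so that the errors sum to at most $\tau/512$ except with probability $b^{-Jm/8}$.

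Suppose neither exception occurs, and consider a stage with at least $m/4$ wrong guesses. Let $\lambda_l=\langle x-a,u_l\rangle$ at the end of leg $l$. Let $\lambda_0=-\langle a,u_0\rangle$ be the corresponding value at the start of the stage. At the start of leg $l$, the runner's position is orthogonal to $g_l$. With $a$ evaluated at that time,
$$\lambda_l\ge(1-\beta)\lambda_{l-1}-|\langle a,g_l\rangle|-\delta T+\frac\beta4\cdot\mathbf 1[\text{wrong guess in leg }l].$$
Using $(1-\beta)^{2m}\ge1/2$, we obtain
$$\lambda_{2m}\ge\frac12\cdot\frac\beta4\cdot\frac m4-2mT\delta-\frac1{512}\ge\frac1{256}.$$

If this is stage $j$, the server ends it at distance at least $\tau_j/256$ from the runner. At most $\tau_j/2^{11}$ steps remain, so the distance stays at least $\tau_j/512>\tau$. The input is a $K$-escape. ∎

### A.2 Proof of Theorem 4

Put
$$m=\Big\lfloor\frac1{200\delta}\Big\rfloor\ge2,\qquad J=\Big\lfloor\frac h2\Big\rfloor,\qquad b=1+\Big\lfloor\frac h{2m^2}\Big\rfloor\ge h^{1/3}.$$
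By Lemma 1, it suffices to construct a $K$-escape with $b^{Jm^2}$ clients and $K=b^{Jm^2}/2$.

**The schedule.** There are phases $1,\dots,I$. Phase $p$ has length $\tau_p$ and ends at time $t_p$. Let $t_0=0$, and let $U_p=t_I-t_p$ be the remaining time.

Each of $J$ stages begins with $m^2$ *split phases*, of lengths $\tau_p=U_{p-1}/m$. If time $U$ remains after them, the stage ends with a *merge*, a *departure* and an *arrival* phase, each of length $U/4$. After the last stage, one final phase uses the remaining time.

The runner then rests for $r=\min_p\tau_p/\lceil4/\delta\rceil$ steps. All these lengths are fixed rational multiples of $t_I$, so we may take them to be integers.

**The space.** Phase $p$ has a random symbol $\omega_p$. It contains a uniform number from $\{1,\dots,d\}$, where $d$ is chosen below. If phase $p-1$ was a split, it also names a uniform *winner* from $\{1,\dots,b\}$. All these choices are independent.

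We build a layered graph. Layer $0$ consists of a root, which is the first *head*. Every possible sequence $(\omega_1,\dots,\omega_p)$ creates its own vertices in layer $p$. Edges of length $\tau_p$ lead to them from the vertices created by $(\omega_1,\dots,\omega_{p-1})$, as follows.

- *Split.* The head gets $b$ children. The one named in $\omega_{p+1}$ will be the next head, and the others become *tails*. Each existing tail gets one child, which replaces it as a tail.
- *Merge.* The head gets one child. All tails get one common child $y$, and no tails remain.
- *Departure.* The head gets one child, and $y$ gets children $y_1,\dots,y_d$.
- *Arrival.* The head and $y_i$ get one common child, where $i$ is the number in $\omega_p$.
- *Final phase.* The head gets one child.

Outside the splits, the head's child is the next head.

A *flow* $f$ assigns a real number to each edge. Its *weight* is $|f|=\sum_e\mathrm{length}(e)|f(e)|$, and $|f|_E$ denotes its weight on an edge set $E$. Let $\partial f$ give the inflow minus the outflow at each vertex.

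Our space $X$ consists of the real functions on the vertices with sum zero, under the transportation norm
$$\|a\|=\min\{|f|:\partial f=a\}.$$
We identify a vertex $z$ with $\mathbf 1_z-\mathbf 1_{\mathrm{root}}$. The distance between adjacent vertices is at most the length of their edge. Scaling $t_I$ gives an isometric space, so a single space serves for all input lengths.

**The input and the offline solution.** Clients move uniformly along the edges created by the actual symbols. The runner's group follows the head and divides into $b$ equal parts at each split. The losing parts follow the tails to $y$ and stay there. Up to time $t_p$, the input depends only on $\omega_1,\dots,\omega_p$.

One offline server accompanies each losing part. At $y$, one of these servers stays, and the others return to the head through $y_i$. Since $(b-1)m^2+J\le h$, there are enough servers to achieve service cost zero.

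**An online server.** For the actual symbols, define three edge sets:

- $E_p$ consists of the edges created by $(\omega_1,\dots,\omega_p)$, with $E_0=\emptyset$.
- $B_p$ consists of the edges created by this sequence or any of its extensions, with $B_{I+1}=\emptyset$.
- $A_p=B_p\setminus(E_p\cup B_{p+1})$ consists of the edges of the futures that first differ from the actual one in symbol $p+1$.

Represent the server's starting position and each of its moves by a flow of minimum weight. Let $f_p$ be the sum of these flows up to time $t_p$. Then $\partial f_p$ is the server's position, $|f_p|\le6n$, and $f_p$ depends only on $\omega_1,\dots,\omega_p$.

Given these symbols, $B_{p+1}$ is uniform among at least $d$ disjoint sets. So $\mathbb E|f_p|_{B_{p+1}}\le6n/d$. For a departure phase $p$, the same bound holds for the weight of $f_p$ on the edge $(y,y_i)$ selected by $\omega_{p+1}$. Choose $d$, independently of $t_I$, so that except with probability $b^{-Jm^2}$,
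$$\text{all these weights are at most }r.\tag{9}$$

In a split phase $p$ we have $|f_p-f_{p-1}|\le(1+\delta)\tau_p$. So $f_p-f_{p-1}$ exceeds $0.6$ on at most one of the $b$ edges of $E_p$ that leave the head. The server *guesses right* if this happens on the winner's edge. It guesses right in all splits with probability at most $b^{-Jm^2}$.

It remains to show that, under (9), a server that comes within distance $r$ of the resting runner has guessed right in every split.

**The server can waste little movement.** Such a server is within distance $3r$ of the final head at time $t_I$. Hence there is a unit flow $F$ from the root to the final head with
$$|F-f_p|\le(1+\delta)U_p+3r\qquad\text{for all }p.$$

Each $E_q$ is a cut between the root and the final head, so $F$ sums to $1$ on $E_q$. Define the *waste*
$$\zeta_q=(|F|_{E_q}-\tau_q)+|F|_{A_q}\ge0.$$
Its first term is $2\tau_q$ times the total amount of negative flow on $E_q$.

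For $p<I$, the set $B_{p+1}$ is the disjoint union of the sets $E_q$ and $A_q$ with $q>p$. Thus $|F|_{B_{p+1}}=U_p+\sum_{q>p}\zeta_q$. Since $E_p$ is disjoint from $B_{p+1}$, (9) yields
$$|F-f_p|_{E_p}+\sum_{q>p}\zeta_q\le\delta U_p+4r\le2\delta U_p.\tag{10}$$

**A wrong guess sends flow along the tails.** Suppose the server guesses wrong in split $p$, and let $e$ be the winner's edge. By (9) and (10),
$$F(e)\le0.6+r/\tau_p+2\delta U_p/\tau_p\le0.6+\delta+2\delta m\le0.7.$$

Let $p^*$ be the next merge phase. Mark the edges of $E_p\setminus\{e\}$ and all edges descending from them, in every possible future, up to and including phase $p^*$. Let $\psi_q$ be the total flow on the marked edges of $E_q$. Then $\psi_p\ge0.3$.

In layers $p,\dots,p^*-1$, each vertex has exactly one parent. Let $p\le q<p^*$. By flow conservation, the marked edges of $A_q$ carry total flow $\psi_q-\psi_{q+1}$ in each of the phases $q+1,\dots,p^*$. These phases have total length at least $U_q/4$, so
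$$|\psi_q-\psi_{q+1}|\le4\zeta_q/U_q.$$

Divide $p,\dots,p^*-1$ into at most $m$ blocks of at most $m$ consecutive phases. In a block starting at $q_0$, we have $U_q\ge(1-1/m)^mU_{q_0-1}\ge U_{q_0-1}/4$. By (10), the total waste of the block is at most $2\delta U_{q_0-1}$. So $\psi$ changes by at most $32\delta$ per block, and
$$\psi_{p^*}\ge0.3-32\delta m\ge0.14.\tag{11}$$

**This flow cannot reach the head.** Write $\tau=\tau_{p^*}$, so that $U_{p^*-1}=4\tau$ and $U_{p^*+1}=2\tau$. All marked edges of $E_{p^*}$ end in $y$. Their flow can leave $y$ in four ways:

- backward along other edges of $E_{p^*}$;
- along edges of $A_{p^*}$;
- through a vertex $y_{i'}$ with $i'\ne i$, from which it must continue into $A_{p^*+1}$;
- along the edge $(y,y_i)$.

By (10) at $p^*-1$, the first three carry at most $(\zeta_{p^*}+\zeta_{p^*+1})/\tau\le8\delta$ in total. By (9) and by (10) at $p^*+1$, the fourth carries at most $(r+2\delta U_{p^*+1})/\tau\le5\delta$.

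Thus $\psi_{p^*}\le13\delta<0.14$, which contradicts (11). The server therefore comes within distance $r$ of the resting runner with probability at most $2b^{-Jm^2}=1/K$. ∎
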